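# Time-Varying Mixture Copulas near Independence: Minimax Rates and the Benefit of Rough Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weights of a mixture copula describe the pattern of dependence, and its parameters describe the level. We find the pointwise minimax rates for both, up to constants, when both vary with time. The model has $T$ independent bivariate observations with unknown time-invariant margins. It mixes the Clayton and Frank copulas, optionally with Gumbel and rotated copulas. The weights are bounded away from zero and have smoothness $\beta$. The parameters have smoothness $\alpha\ge\max(1,\beta)$, and their distances from independence have a common small order $\delta$. The weights can be estimated uniformly consistently if and only if $T\delta^4\to\infty$. If they are self-similar and $\beta<\alpha$, the condition weakens to $T\delta^2\to\infty$. Between these thresholds, rough weights can be recovered although constant weights cannot. There the rate has three regimes and is fastest at $\beta=\alpha/(1+\sqrt{2\alpha})$. Rank-based estimators tuned to the parameter class attain all the rates.

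**Key words and phrases:** Minimax Lower Bound; Mixture Copula; Self-Similarity; Time-Varying Parameter; Weak Identification.

## 1. Introduction

Mixture copulas let an analyst ask two separate questions about a pair of markets: how strongly they move together, and in what way. A large Clayton weight points to joint crashes, and a large Gumbel weight points to joint booms. Hu (2006) and Cai and Wang (2014) use time-invariant mixtures for this purpose. Yang, Cai, Hafner and Liu (2022), hereafter YCHL, let the weights $\lambda_k(t)$ and the parameters $\theta_k(t)$ both be unknown smooth functions of time. At a fixed identified model, their penalized local likelihood estimator selects the right families and converges at the rate $T^{-2/5}$.

However, all of their candidate families contain the independence copula, and there the weights have no meaning. YCHL themselves report periods of weak dependence in their data. Recently, Liu (2026) proved identifiability and consistency for time-invariant mixtures of Clayton, Gumbel, Frank and Gaussian copulas, without rates. In the simulations of that paper, the weights near independence are hardly learned from 8000 observations, although the density and tail coefficients are estimated well. It is therefore natural to ask what any estimator can achieve.

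Parametrize each family so that $\theta=0$ is independence, and let every $\theta_k$ be of order $\delta$. With primes denoting $\theta$-derivatives at zero, the copula at time $t$ is
$$
uv+\sum_k\lambda_k(t)\theta_k(t)\,C_k'(u,v)+\frac12\sum_k\lambda_k(t)\theta_k(t)^2\,C_k''(u,v)+O(\delta^3). \tag{1.1}
$$
The first-order term reveals only the products $m_k=\lambda_k\theta_k$. Separating the factors seems to need the second-order term, for which the effective sample size is $T\delta^4$. Theorem 1 confirms this over smoothness classes with weights bounded away from zero and small $\delta$. For smoothness two, as in YCHL, the minimax risk has order $1\wedge T^{-2/5}\delta^{-8/5}$. Thus their power of $T$ cannot be improved, and no estimator is uniformly consistent when $\delta=O(T^{-1/4})$.

Our main result, Theorem 2, shows that time variation can remove this barrier. Since the weights sum to one, the products lie on the hyperplane $\sum_k m_k/\theta_k(t)=1$. If the weights are rougher than the parameters, the products trace out the hyperplane before it moves. Its position then determines $\theta(t)$ from first-order information alone. Under a self-similarity condition on the weights, we find the resulting minimax rate. Consistency extends to $\delta\gg T^{-1/2}$, and the rate is not monotone in the smoothness of the weights.

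Several of the ideas have precedents. Slow rates at singular points of time-invariant mixtures are studied by Chen (1995), Heinrich and Kahn (2018) and Wu and Yang (2020). The closest antecedent of Theorem 1 is Gadat et al. (2020), where the fourth power of a shift governs the estimation of a contamination proportion. Identification through time variation appears in Rigobon (2003) and Lewis (2021). Datta and Stein (2025) use local differencing to estimate a constant slope between confounded Gaussian fields, also under measurement error, and characterize consistency by relative smoothness. Our second estimator combines a filter of that kind with split-sample instruments (Angrist and Krueger, 1995). Self-similarity conditions come from the theory of confidence sets (Picard and Tribouley, 2000; Giné and Nickl, 2010), and random-sign priors from minimax testing (Ingster and Suslina, 2003). To our knowledge, the joint rates in $(T,\delta)$ and the exponents in Theorem 2 are new.

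Section 2 presents the model, the theorems and the estimators. Section 3 specializes the rates to parameters of smoothness two, and Section 4 concludes. All proofs follow in the Supplementary Materials.

## 2. Time-Varying Mixture Copulas near Independence

### 2.1 Model setup

We observe independent pairs $(X_{1i},X_{2i})$, $i=1,\dots,T$, with unknown continuous margins $F_1,F_2$ that do not depend on $i$. The copula of the $i$th pair is
$$
\sum_{k=1}^d\lambda_k(t_i)\,C_k(u,v;\theta_k(t_i)),\qquad t_i=i/T. \tag{2.1}
$$
This is the bivariate model of YCHL with observed innovations. The number $d\ge2$ is fixed. Let $c_k$ be the density of $C_k$. We impose two conditions, for some $\theta_0>0$.

**(C1)** Each $C_k$ is infinitely differentiable on $(0,1)^2\times[0,\theta_0]$ and equals $uv$ at $\theta=0$. The $2d$ functions $C_k',C_k''$ in (1.1) are linearly independent.

**(C2)** For $k=1,2$ and $\theta\le\theta_0$, we have $c_k>0$ and $|\partial_\theta\log c_k|+|\partial_\theta^2\log c_k|\le\mathcal E$. Here $\mathcal E=K_0(1-\log u-\log v)^3$ for a constant $K_0\ge1$.

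Only two families need to satisfy (C2). This matters because the Gumbel family has infinite Fisher information at independence (Tawn, 1988).

**Proposition 1.** *Let $C_1$ and $C_2$ be the Clayton and Frank families. Let any further families be distinct and chosen among the Gumbel family, with parameter $1+\theta$, and the rotations of Clayton and Gumbel by $90$, $180$ and $270$ degrees. Then (C1) and (C2) hold.*

This covers the three-family and five-family candidate sets of YCHL.

Next we define the classes of paths. Fix $\alpha\ge1$, $0<\beta\le\alpha$ and $L>0$, and put $q=\lceil\alpha\rceil$. The Hölder norm on $[0,1]$ is
$$
\|f\|_\alpha=\sum_{j<q}\|f^{(j)}\|_\infty+\sup_{s\ne t}\frac{|f^{(q-1)}(s)-f^{(q-1)}(t)|}{|s-t|^{\alpha-q+1}}.
$$
Let $\omega_j(f,I)$ be the uniform distance, on the interval $I$, from $f$ to the polynomials of degree at most $j$. Write $\theta_k=\delta a_k$. The class $\mathcal H$ consists of the continuous paths $(\lambda,a)$ such that, for all $k$ and all intervals $I\subset[0,1]$,
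$$
1\le a_k\le3,\qquad \|a_k-2\|_\alpha\le L, \tag{2.2}
$$
$$
\lambda_k\ge\frac1{2d},\qquad \sum_k\lambda_k=1,\qquad \omega_{2q}(\lambda_k,I)\le L|I|^\beta. \tag{2.3}
$$
The last inequality is the Hölder–Zygmund form of $\beta$-smoothness.

Let $\mathbf 1$ be the vector of ones. Given $\ell>0$, the *self-similar* class $\mathcal S\subset\mathcal H$ adds the requirement
$$
\omega_{2q}(w^\top\lambda,I)\ge\ell|I|^\beta\quad\text{for all intervals } I\subset[0,1] \text{ and all unit vectors } w\perp\mathbf 1. \tag{2.4}
$$
In words, every contrast of the weights has smoothness exactly $\beta$. Lemma 1 constructs such paths.

Fix $\tau\in(0,1)$. For a class $\mathcal F$, the minimax risks are
$$
\mathcal R_\lambda(\mathcal F)=\inf_{\hat\lambda}\sup E|\hat\lambda-\lambda(\tau)|,\qquad
\mathcal R_\theta(\mathcal F)=\inf_{\hat\theta}\sup\delta^{-1}E|\hat\theta-\theta(\tau)|.
$$
The suprema run over $\mathcal F$ and over the margins. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the families and on $\alpha,\beta,L,\ell,\tau$.

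### 2.2 Minimax rates

Define
$$
\eta_0=1\wedge(T\delta^2)^{-\beta/(2\beta+1)},\qquad \eta_{\mathcal H}=1\wedge(T\delta^4)^{-\alpha/(2\alpha+1)}.
$$
The proofs show that $\eta_0$ is the minimax rate for the weights when $\theta(\cdot)$ is known.

**Theorem 1.** *Assume (C1)–(C2), $\alpha\ge1$ and $0<\beta\le\alpha$. There is $\delta_0\in(0,1]$ such that, uniformly in $T\ge1$ and $0<\delta\le\delta_0$,*
$$
\mathcal R_\theta(\mathcal H)\asymp\eta_{\mathcal H},\qquad \mathcal R_\lambda(\mathcal H)\asymp\eta_{\mathcal H}+\eta_0.
$$
*Moreover, the subclass $\mathcal H_0$ of constant paths satisfies $\mathcal R_\lambda(\mathcal H_0)\gtrsim1\wedge(T\delta^4)^{-1/2}$.*

For $\beta<\alpha$, define $\gamma_1$ and $\gamma_2$ by
$$
\frac1{\gamma_1}=2+\frac1\alpha+\frac{2\beta}{\alpha-\beta},\qquad
\frac2{\gamma_2}=2+\frac1\alpha+\frac{4\beta+1}{\alpha-\beta}. \tag{2.5}
$$
Put $\gamma=\gamma_1\wedge\gamma_2$ and $\eta_{\mathcal S}=\eta_{\mathcal H}\wedge(T\delta^2)^{-\gamma}$.

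**Theorem 2.** *(Rough Weights). Assume (C1)–(C2), $\alpha\ge1$ and $0<\beta<\alpha$. There is $\ell_0>0$ with the following property. For each $\ell\in(0,\ell_0]$ there is $\delta_0\in(0,1]$ such that, uniformly in $T\ge1$ and $0<\delta\le\delta_0$,*
$$
\mathcal R_\theta(\mathcal S)\asymp\eta_{\mathcal S},\qquad \mathcal R_\lambda(\mathcal S)\asymp\eta_{\mathcal S}+\eta_0.
$$

**Corollary 1.** *Under the conditions of Theorem 2, let $\delta=\delta_T\le\delta_0$.*

*(a) $\mathcal R_\lambda(\mathcal H)\to0$ if and only if $T\delta^4\to\infty$, and the same holds for $\mathcal H_0$. In contrast, $\mathcal R_\lambda(\mathcal S)\to0$ if and only if $T\delta^2\to\infty$.*

*(b) Let $\beta_1=\alpha/(1+\sqrt{2\alpha})$ and $\beta_2=2\alpha^2/(2\alpha+1)$. If $T^{-1/2}\le\delta\le T^{-1/4}$, then*
$$
\mathcal R_\lambda(\mathcal S)\asymp
\begin{cases}
(T\delta^2)^{-\beta/(2\beta+1)},&0<\beta\le\beta_1,\\
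(T\delta^2)^{-\gamma_1},&\beta_1\le\beta\le\beta_2,\\
(T\delta^2)^{-\gamma_2},&\beta_2\le\beta<\alpha.
\end{cases}
$$

In the first regime, not knowing the dependence parameters costs nothing in rate. In the second, smoother weights explore the hyperplane more slowly, and the rate worsens. In the third, the informative fluctuations lie individually below the noise and can be used only in aggregate. The exponent is largest at $\beta_1$ and tends to zero as $\beta\uparrow\alpha$.

**Remark 1.** The lower bounds hold with known margins. They apply to any larger model that contains (2.1), such as one with unknown conditional means and variances. The upper bounds are proved for (2.1) only.

### 2.3 Estimation procedure

The estimators depend on the data only through the ranks, and they use $\delta,\alpha,\beta,L,\ell$. Put $n=T\delta^2$ and $\mathbb B=[1/2,4]^d$. We assume that $n$ exceeds a large constant, since otherwise constant estimators attain the rates. Congruences of indices are modulo 3.

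For an interval $I\ni\tau$, the *smoother on $I$* fits a polynomial of degree $3q$ by least squares to the terms with $i\equiv1$ and $t_i\in I$. It returns the fitted value at $\tau$.

**Step 1 (margins and features).** By (C1), there are interior points $(u_j,v_j)$, $j\le2d$, and a matrix $D$ such that, for every $k$,
$$
D\{C_k(u_j,v_j;\theta)-u_jv_j\}_{j\le2d}=\binom{\theta e_k}{\theta^2e_k}+O(\theta^3). \tag{2.6}
$$
Here $e_k$ is the $k$th coordinate vector of $\mathbb R^d$. From the observations with $i\equiv0$, compute the empirical $u_j$-quantile $\hat x_{1j}$ of the first coordinate and the empirical $v_j$-quantile $\hat x_{2j}$ of the second. For $i\not\equiv0$, define $Y_i,Z_i\in\mathbb R^d$ by
$$
\binom{\delta Y_i}{\delta^2Z_i}=D\{1(X_{1i}\le\hat x_{1j},\,X_{2i}\le\hat x_{2j})-u_jv_j\}_{j\le2d}.
$$
For $a\in\mathbb B$, define $d\times d$ matrices $V(a)$ and $W(a)$ through their columns:
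$$
\binom{\delta V(a)e_k}{\delta^2W(a)e_k}=D\{C_k(u_j,v_j;\delta a_k)-u_jv_j\}_{j\le2d}. \tag{2.7}
$$
Put $Q=WV^{-1}$.

**Step 2 (parameters from the second-order term).** If $T\delta^4$ is below a large constant, set $\hat a=2\cdot\mathbf 1$. Otherwise let $h=(T\delta^4)^{-1/(2\alpha+1)}$ and $x_i=(t_i-\tau)/h$. Let "ave" denote the average over $i\equiv1$ with $x_i\in[0,1]$. Among polynomials $P:[0,1]\to\mathbb B$ of degree less than $q$, let $\hat P$ minimize the norm of
$$
G(P)=\big(\operatorname{ave}\,x_i^l\{Z_i-Q(P(x_i))Y_i\}\big)_{0\le l<q}.
$$
Set $\hat a=\hat P(0)$.

**Step 2′ (parameters from the motion of the weights).** Put
$$
\eta=n^{-\gamma},\quad m=\lceil T\eta^{1/(\alpha-\beta)}/3\rceil,\quad b=3m/T,\quad J=\lceil\eta^{1/\alpha}/b\rceil,\quad h=Jb.
$$
Let $s_j=3\lfloor T\tau/3\rfloor/T+(j-1)b$ and $I_j=[s_j,s_j+b]$ for $j\le J$. Write $x_i=(t_i-s_1)/h$.

For $r=1,2$, consider the uniform distribution on the $m$ points $(3i+r)/(3m)$, $0\le i<m$. Let $\psi_r$ be the vector of its orthonormal polynomials of degrees $4q+1,\dots,q'$, with positive leading coefficients. The constant $q'$ comes from Lemma 3. Define the filter
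$$
\langle f\rangle_{jr}=\frac1{mb^\beta}\sum_{i\equiv r,\ t_i\in I_j}f_i\,\psi_r\Big(\frac{t_i-s_j}b\Big),
$$
where $f_i=f(t_i)$ if $f$ is a function.

Let $Y_i^\circ$ denote the first $d-1$ coordinates of $Y_i$, and $Y_{di}$ the last. Let $\mathcal U$ be the space of $\mathbb R^{d-1}$-valued polynomials of degree less than $q$. For $U\in\mathcal U$, write $U^\top Y^\circ$ for the sequence $U(x_i)^\top Y_i^\circ$. Let $\hat P\in\mathcal U$ solve the linear system
$$
\sum_{j=1}^J\langle U^\top Y^\circ\rangle_{j1}^\top\,\langle Y_d-\hat P^\top Y^\circ\rangle_{j2}=0\qquad\text{for all }U\in\mathcal U, \tag{2.8}
$$
with $\hat P=0$ if the system is singular. Let $\hat\rho_0$ be the smoother of $Y_d-\hat P^\top Y^\circ$ on $[s_1,s_1+h]$, and put $\hat\rho=(\hat\rho_0,\hat P((\tau-s_1)/h))$. This estimates the intercept and slopes of the hyperplane. Finally, let $\hat a$ minimize $|\Phi(a)-\hat\rho|$ over $\mathbb B$, where
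$$
\Phi(a)=(1,-\nu_1,\dots,-\nu_{d-1})/\nu_d,\qquad \nu=V(a)^{-\top}\mathbf 1. \tag{2.9}
$$

**Step 3 (weights).** Let $\hat y$ be the smoother of $Y$ on $[\tau,\tau+n^{-1/(2\beta+1)}]$. Let $\hat\lambda$ be the projection of $V(\hat a)^{-1}\hat y$ onto the simplex, and set $\hat\theta=\delta\hat a$.

For Theorem 1 we use Step 2. For Theorem 2 we use Step 2′ if $n^{-\gamma}<\eta_{\mathcal H}$, and Step 2 otherwise.

**Remark 2.** The analysis of $\hat y$ does not use the lower bound on the weights. It gives $\hat y_k=\lambda_k(\tau)a_k(\tau)+o_p(1)$ whenever $\delta\to0$ and $T\delta^2\to\infty$. Thresholding $\hat y_k$ therefore distinguishes $\lambda_k(\tau)=0$ from $\lambda_k(\tau)\ge1/(2d)$. So selection can succeed where even an oracle that knows the active families cannot estimate their weights.

Likewise, a Gumbel component contributes $\lambda_k(2-2^{1/(1+\theta_k)})\sim(2\log2)\delta\lambda_ka_k$ to the upper tail coefficient. This contribution is estimated with vanishing relative error, in line with the simulations of Liu (2026).

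## 3. An Illustration

Take the Clayton–Frank–Gumbel mixture with $\alpha=2$. Then $\beta_1=2/3$, $\beta_2=8/5$, and
$$
\gamma_1=\frac{4-2\beta}{10-\beta},\qquad \gamma_2=\frac{8-4\beta}{12+3\beta}.
$$
Table 1 evaluates the theorems at a fixed small level and at $\delta=T^{-1/4}$.

**Table 1: Order of the minimax risk for the weights when $\alpha=2$**

| Weights | $\delta$ fixed | $\delta=T^{-1/4}$ |
|---|---|---|
| $\mathcal S$, $\beta=1/2$ | $T^{-1/4}$ | $T^{-1/8}$ |
| $\mathcal S$, $\beta=2/3$ | $T^{-2/7}$ | $T^{-1/7}$ |
| $\mathcal S$, $\beta=1$ | $T^{-1/3}$ | $T^{-1/9}$ |
| $\mathcal S$, $\beta=8/5$ | $T^{-8/21}$ | $T^{-1/21}$ |
| $\mathcal H$, $\beta=2$ | $T^{-2/5}$ | $1$ |

At a fixed level, smoothness always helps, and the last row is the rate of YCHL. Near independence, the ordering reverses beyond $\beta=2/3$.

## 4. Conclusion

We have determined how the level of dependence limits estimation in model (2.1) near independence. With smoothness assumptions alone, the rate of YCHL has the optimal power of $T$, and uniform consistency ends at $\delta\asymp T^{-1/4}$. Self-similar weights that are rougher than the parameters move this limit to $\delta\asymp T^{-1/2}$.

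We have not treated adaptation to unknown $\delta,\alpha,\beta$, parameters that are rougher than the weights, or upper bounds based on estimated GARCH residuals.

## Supplementary Materials

### S1. Proof of Proposition 1

In this proof, $x=-\log u$ and $y=-\log v$.

*Clayton.* Put $\Lambda(\theta)=\log(e^{\theta x}+e^{\theta y}-1)$. Then $\log C_1=-\int_0^1\Lambda'(s\theta)\,ds$, which is smooth, and
$$
\log c_1=\log(1+\theta)+(1+\theta)(x+y)-2\Lambda(\theta)+\log C_1.
$$
Since $e^\Lambda\ge\max(e^{\theta x},e^{\theta y})$, we have $|\Lambda^{(j)}|\lesssim(x+y)^j$ for $j=1,2,3$. This gives (C2). Also,
$$
C_1=uv\exp\{\theta xy-\theta^2xy(x+y)/2+O(\theta^3)\}.
$$
With $f_j(u)=u(-\log u)^j$, it follows that
$$
C_1'=f_1\otimes f_1,\qquad C_1''=f_2\otimes f_2-f_1\otimes f_2-f_2\otimes f_1.
$$

*Frank.* Here $C_2=-\theta^{-1}\log(1-\theta B)$ with $B=(1-e^{-\theta u})(1-e^{-\theta v})/\{\theta(1-e^{-\theta})\}$. This function is analytic near $[0,1]^2\times\{0\}$, so (C2) holds for small $\theta_0$. Put $g_1(u)=u(1-u)$ and $g_2(u)=u(1-u)(1-2u)$. Expansion gives $C_2'=g_1\otimes g_1/2$ and $C_2''=g_2\otimes g_2/6$.

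Up to sign, a rotation of Clayton replaces $f_j$ by $f_j(1-\cdot)$ in one or both factors. The six functions $f_j$, $f_j(1-\cdot)$, $g_j$, $j=1,2$, are linearly independent, because the first four have distinct logarithmic singularities at the endpoints. So their tensor products are independent. Hence the ten derivatives of the Frank and Clayton-type families are independent.

*Gumbel.* Smoothness is clear. Put $r=x+y$, $p=x/r$ and $A=\{p^{1+\theta}+(1-p)^{1+\theta}\}^{1/(1+\theta)}$. The density is
$$
c=e^{r(1-A)}\{p(1-p)/A^2\}^\theta\{1+\theta/(rA)\}.
$$
Let $H=-p\log p-(1-p)\log(1-p)$. At $\theta=0$,
$$
\partial_\theta c=1/r+\cdots,\qquad \partial^2_\theta c=2[\log\{p(1-p)\}+H]/r+\cdots.
$$
The omitted terms are bounded by a multiple of a power of $1-\log\{uv(1-u)(1-v)\}$. Near the corner $(1,1)$, the density derivatives of all the other listed families obey a bound of the same kind.

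Suppose a linear combination of the $C_k'$ and $C_k''$ vanishes. Apply $\partial_u\partial_v$, multiply by $r$, and let $r\to0$ with $p$ fixed. Since $\log\{p(1-p)\}+H$ is not constant, both Gumbel coefficients are zero. The same argument at the other corners removes the rotated Gumbel terms. The remaining coefficients vanish by the independence shown above. ∎

### S2. Lower bounds

We take uniform margins and proceed in three parts. We construct self-similar weights, bound the information along a path of priors, and choose the scales.

Let $\varphi_1,\dots,\varphi_{d-1}$ be nonzero smooth functions with disjoint compact supports in $(0,1)$. For an integer $M\ge2$ and signs $\sigma_{klj}$, put
$$
R_k=\sum_{l\ge0}R_{kl},\qquad R_{kl}(t)=M^{-l\beta}\sum_{0\le j<M^l}\sigma_{klj}\,\varphi_k(M^lt-j).
$$
Given $\kappa>0$ and a function $\pi$, define weights by
$$
\lambda_k=\frac1d+\kappa R_{k-1}\ \ (k\ge3),\qquad \mu=1-\sum_{k\ge3}\lambda_k,\qquad \lambda_1=\mu\pi,\qquad \lambda_2=\mu(1-\pi). \tag{S.1}
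$$
Call a continuous function $g$ *admissible* if $\|g\|_\infty\le\kappa^2$ and $\omega_q(g,I)\le\kappa^2|I|^\beta$ for all $I$.

**Lemma 1.** *There are $M$, $\kappa$ and $\ell_0>0$ such that, for all signs and all admissible $g$, the weights (S.1) with $\pi=1/2+\kappa R_1+g$ satisfy (2.3) and (2.4) with $\ell=\ell_0$. Moreover, $\kappa\sum_l\|R_{1l}\|_\infty+\kappa^2\le1/8$. If every $R_k$ is replaced by zero, (2.3) still holds.*

*Proof.* Taylor's formula gives
$$
\omega_q(R_{kl},I)\le K_1M^{-l\beta}\min\{1,(M^l|I|)^{q+1}\},
$$
with $K_1$ independent of $M$. Summing over $l$ gives $\omega_q(R_k,I)\lesssim|I|^\beta$.

Let $w\in\mathbb R^{d-1}$ be a unit vector and let $I=[jM^{-l},(j+1)M^{-l}]$. No nonzero combination of the $\varphi_k$ is a polynomial. Therefore $\omega_{2q}(\sum_kw_kR_{kl},I)\ge2K_2M^{-l\beta}$, with $K_2>0$ independent of $M$, $w$ and the signs. Since $q+1-\beta\ge1$, the other levels contribute at most
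$$
dK_1M^{-l\beta}\sum_{i\ge1}(M^{-i\beta}+M^{-i}).
$$
Fix $M$ so large that this is at most $K_2M^{-l\beta}$. Every interval $I$ contains an $M$-adic interval of length at least $|I|/(2M)$. Hence $\omega_{2q}(w^\top R,I)\gtrsim|I|^\beta$ for all $I$.

Put $z=\kappa R+(g,0,\dots,0)^\top$. Then $\lambda=\mathbf 1/d+Az+B(z,z)$, where $A$ is a linear bijection from $\mathbb R^{d-1}$ onto $\mathbf 1^\perp$ and $B$ is bilinear. Multiplying polynomial approximations gives
$$
\omega_{2q}(f_1f_2,I)\lesssim\|f_1\|_\infty\,\omega_q(f_2,I)+\|f_2\|_\infty\,\omega_q(f_1,I).
$$
Thus $g$ and $B(z,z)$ contribute $O(\kappa^2|I|^\beta)$ to each quantity $\omega_{2q}$ in (2.3) and (2.4). The term $\kappa AR$ contributes $O(\kappa|I|^\beta)$ in (2.3), and at least a positive multiple of $\kappa|I|^\beta$ in (2.4). Also $\lambda-\mathbf 1/d=O(\kappa)$. All the claims follow for small $\kappa$. ∎

In the next lemma, the weights move while the products $\lambda_k\theta_k$, averaged over random signs, stay fixed.

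**Lemma 2.** *Let $|\bar\pi-1/2|+|\xi|+|g|\le1/8$ on $[0,1]$. Fix $\lambda_3,\dots,\lambda_d$, set $a_k=2$ for $k\ge3$, and define $\lambda_1,\lambda_2$ from $\pi$ as in (S.1).*

*(a) Let $P_s$ be the law of the data when $\pi=\bar\pi+sg$ and $a_1=a_2=2$. Then $\mathrm{TV}(P_0,P_1)^2\lesssim\delta^2\sum_ig(t_i)^2$.*

*(b) Partition $[0,1]$ into blocks with at most $m$ design points each. Let $\sigma(t)$ be constant on each block, with independent uniform signs across blocks. Let $P_s$ be the law of the data, averaged over the signs, when*
$$
\pi=\bar\pi+sg+\sigma\xi,\qquad a_1=\frac{2\bar\pi}{\bar\pi+sg},\qquad a_2=\frac{2(1-\bar\pi)}{1-\bar\pi-sg}. \tag{S.2}
$$
*Put $\zeta=\delta\|\xi\|_\infty$. Then, for $0\le s\le1$,*
$$
\mathrm{TV}(P_0,P_s)^2\lesssim\{\delta^4+\zeta^2(1\wedge m\zeta^2)\}\sum_ig(t_i)^2.
$$

*Proof.* An observation can be generated by drawing from $\pi c_1+(1-\pi)c_2$ and, with probability $1-\mu(t_i)$, replacing the draw by one from the other components. The replacement does not involve $s$ or $\sigma$, so it cannot increase total variation. We may therefore assume $d=2$.

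By the Cauchy–Schwarz inequality, $\mathrm{TV}(P_0,P_s)\le\int_0^1\mathcal I(s')^{1/2}ds'$, where $\mathcal I$ is the Fisher information in $s$. It suffices to bound $\mathcal I$.

Every moment of $\mathcal E$ is bounded uniformly over all copulas. In particular, $\int(|\partial_\theta c_k|+|\partial^2_\theta c_k|)$ is bounded, which gives $\int\partial_\theta c_k=0$. Write $c_k=c_k(\cdot\,;\theta_k)$ with $\theta_k\le3\delta$. We claim that
$$
\frac{|c_1-c_2|}{c_1+c_2}\lesssim\delta\mathcal E,\qquad
\frac{|(c_1-\theta_1\partial_\theta c_1)-(c_2-\theta_2\partial_\theta c_2)|}{c_1+c_2}\lesssim(\delta\mathcal E)^2. \tag{S.3}
$$
Where $\delta\mathcal E>1$, both bounds are immediate from (C2). Where $\delta\mathcal E\le1$, (C2) gives $c_k(\cdot\,;\vartheta)\asymp1$ and $|\partial_\theta^jc_k(\cdot\,;\vartheta)|\lesssim\mathcal E^j$ for $\vartheta\le3\delta$ and $j=1,2$. The bounds then follow from $c_k(\cdot\,;0)=1$ and
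$$
c_k-\theta_k\partial_\theta c_k=1-\int_0^{\theta_k}\vartheta\,\partial_\theta^2c_k(\cdot\,;\vartheta)\,d\vartheta.
$$
The first bound in (S.3) proves (a).

For (b), information adds over blocks, so consider one block with sign $\sigma$. Put $g_i=g(t_i)$, let $\|g\|^2$ be the sum of $g_i^2$ over the block, and put $S=m\zeta^2$. Given $\sigma$, observation $i$ has density $p_i^\sigma=p_i+\sigma f_i$, where, at $t_i$,
$$
p_i=(\bar\pi+sg)c_1+(1-\bar\pi-sg)c_2,\qquad f_i=\xi(c_1-c_2).
$$
The densities $p_i$ and $p_i^\pm$ are all comparable to $c_1+c_2$.

Let a dot denote $\partial_s$. By (S.2), $\dot\theta_1=-g\theta_1/(\bar\pi+sg)$ and $\dot\theta_2=g\theta_2/(1-\bar\pi-sg)$. Hence
$$
\dot p_i=g_i\{(c_1-\theta_1\partial_\theta c_1)-(c_2-\theta_2\partial_\theta c_2)\}.
$$
From (S.3) and (C2),
$$
|\dot p_i|/p_i\lesssim|g_i|\delta^2\mathcal E^2,\qquad |f_i|/p_i\lesssim\zeta\mathcal E,\qquad |\dot f_i|/p_i\lesssim|g_i|\zeta\mathcal E. \tag{S.4}
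$$

The score of the block is $E(A_1+A_2\mid\text{data})$, where
$$
A_1=\sum_i\dot p_i/p_i^\sigma,\qquad A_2=\sigma\sum_i\dot f_i/p_i^\sigma.
$$
Given $\sigma$, each sum has independent centered terms. Thus $EA_1^2\lesssim\delta^4\|g\|^2$ and $EA_2^2\lesssim\zeta^2\|g\|^2$. This proves (b) when $S\ge1$.

When $S<1$, we use the fact that the data say little about $\sigma$. Write
$$
A_2=\sigma N-\sum_i\frac{\dot f_if_i}{p_ip_i^\sigma},\qquad N=\sum_i\frac{\dot f_i}{p_i}.
$$
By (S.4), the subtracted sum has $L^2$ norm $O(\zeta^2\sum_i|g_i|)=O(\zeta\|g\|\sqrt S)$. The variable $N$ is a function of the data, and
$$
E(\sigma\mid\text{data})=\tanh(\Lambda/2),\qquad \Lambda=\sum_i\log(p_i^+/p_i^-).
$$

Condition on $\sigma$. The terms of $N$ have $L^4$ norms $O(|g_i|\zeta)$ and means $\sigma\int\dot f_if_i/p_i=O(|g_i|\zeta^2)$. The terms of $\Lambda$ have $L^4$ norms $O(\zeta)$. Their means are Kullback–Leibler divergences up to sign, so they are bounded in absolute value by $\int4f_i^2/p_i^{-\sigma}\lesssim\zeta^2$.

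Independent centered variables satisfy $\|\sum_iB_i\|_4^2\lesssim\sum_i\|B_i\|_4^2$. Therefore $\|N\|_4\lesssim\zeta\|g\|$ and $\|\Lambda\|_4\lesssim\sqrt S$. It follows that
$$
\|E(\sigma N\mid\text{data})\|_2\le\|N\|_4\|\Lambda\|_4\lesssim\zeta\|g\|\sqrt S.
$$
So the block has information $O((\delta^4+\zeta^2S)\|g\|^2)$. Summing over blocks proves (b). ∎

**Proof of the lower bounds in Theorems 1 and 2.** We use Le Cam's method (Tsybakov, 2009, Chapter 2). If two priors put the target in sets at distance $\Delta_0$, and the two laws of the data have total variation at most $1/2$, then the minimax risk is at least $\Delta_0/8$.

Let $K$ be a smooth function supported in $[-1,1]$, with $0\le K\le1$ and $K(0)=1$. Let $\epsilon>0$ be a sufficiently small constant. For Theorem 1 take $R\equiv0$. For Theorem 2 take the series $R$ with all signs positive. Every bandwidth $h$ below satisfies $Th\ge1$; in (iii) this follows from $\gamma<\alpha/(2\alpha+1)$.

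*(i) The term $\eta_0$.* Let $h=\eta_0^{1/\beta}$ and $g(t)=\epsilon\eta_0K((t-\tau)/h)$. Then $\omega_q(g,I)\lesssim\epsilon h^\beta\min\{1,(|I|/h)^{q+1}\}$, so $g$ is admissible. Lemma 2(a), with $\bar\pi=1/2+\kappa R_1$, gives $\mathrm{TV}^2\lesssim\epsilon^2nh^{2\beta+1}\le\epsilon^2$. The two values of $\lambda_1(\tau)$ differ by $\mu(\tau)\epsilon\eta_0$. Hence $\mathcal R_\lambda\gtrsim\eta_0$ in both classes, even if $a$ is known.

*(ii) The term $\eta_{\mathcal H}$.* Let $\eta=\eta_{\mathcal H}$, and put
$$
h=\eta^{1/\alpha},\qquad g(t)=\epsilon\eta K((t-\tau)/h). \tag{S.5}
$$
Then $\|g\|_\alpha\lesssim\epsilon$, so $g$ is admissible because $\beta\le\alpha$. Use (S.2) with $\bar\pi=1/2$ and $\xi=0$. We have $\|a_k-2\|_\alpha\lesssim\epsilon$, so the paths lie in $\mathcal H$. Lemma 2(b) gives $\mathrm{TV}^2\lesssim\epsilon^2T\delta^4\eta^{2+1/\alpha}\le\epsilon^2$. Between $s=0$ and $s=1$, both $a_1(\tau)$ and $\lambda_1(\tau)$ change by an amount of order $\epsilon\eta$. This gives the lower bounds for $\mathcal H$. The bound for $\mathcal H_0$ follows in the same way with the constant function $g=\epsilon\{1\wedge(T\delta^4)^{-1/2}\}$.

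*(iii) The term $\eta_{\mathcal S}$.* Use (S.5) with $\eta=\eta_{\mathcal S}$, and put $\eta_1=1\wedge n^{-\gamma}\ge\eta$. Choose $b=M^{-l_0}$ with
$$
\eta_1^{1/(\alpha-\beta)}\le b<M\eta_1^{1/(\alpha-\beta)}.
$$
In (S.2), take as blocks the $M$-adic intervals of length $b$, and set
$$
\bar\pi=\frac12+\kappa\sum_{l<l_0}R_{1l},\qquad \xi=\kappa\sum_{l\ge l_0}R_{1l}.
$$
Multiplying $\xi$ by block signs only changes the signs in $R_1$. By Lemma 1, every realization of the weights satisfies (2.3) and (2.4).

To check (2.2), we use two standard inequalities (Hörmander, 1976, Appendix A):
$$
\|f_1f_2\|_\alpha\lesssim\|f_1\|_\alpha\|f_2\|_\infty+\|f_1\|_\infty\|f_2\|_\alpha,\qquad
\|1/f\|_\alpha\lesssim\|f\|_\alpha\ \text{ if }\ \tfrac14\le f\le1.
$$
We have $\|\bar\pi\|_\alpha\lesssim1+\sum_{l<l_0}M^{l(\alpha-\beta)}\lesssim b^{\beta-\alpha}\le1/\eta$. Since $a_1-2=-2sg/(\bar\pi+sg)$,
$$
\|a_1-2\|_\alpha\lesssim\|g\|_\alpha+\|g\|_\infty\|\bar\pi+sg\|_\alpha\lesssim\epsilon.
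$$
The same holds for $a_2$. Thus the priors are supported in $\mathcal S$.

By (2.5), $\gamma\le(\alpha-\beta)/2$, so $Tb\ge1$ and each block has at most $2Tb$ design points. Also $\zeta\lesssim\delta b^\beta$. Lemma 2(b) and (2.5) give
$$
\begin{aligned}
\mathrm{TV}(P_0,P_s)^2&\lesssim\epsilon^2\eta^{2+1/\alpha}\big\{T\delta^4+\min(nb^{2\beta},\,n^2b^{4\beta+1})\big\}\\
&\lesssim\epsilon^2\big[1+\min\{n\eta_1^{1/\gamma_1},\,(n\eta_1^{1/\gamma_2})^2\}\big]\le2\epsilon^2.
\end{aligned}
$$

The value $a_1(\tau)$ does not depend on the signs, and it changes by order $\epsilon\eta$ between $s=0$ and $s=1$. Hence $\mathcal R_\theta(\mathcal S)\gtrsim\eta$.

The value $\pi(\tau)-\bar\pi(\tau)$ lies in the set $\{s\epsilon\eta\pm\xi(\tau)\}$. The distance from this set to the one for $s=0$ is $\min\{s\epsilon\eta,\,|s\epsilon\eta-2|\xi(\tau)||\}$. For at least one $s\in\{1/2,1\}$, this distance is at least $\epsilon\eta/4$. Since $\lambda_1=\mu\pi$ and $\mu\ge1/d$ is fixed, $\mathcal R_\lambda(\mathcal S)\gtrsim\eta$. ∎

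### S3. Upper bounds

**Analysis of Step 1.** The remainder in (2.6) has derivative $O(\theta^2)$. Hence, in the $C^1(\mathbb B)$ norm,
$$
V(a)=\operatorname{diag}(a)+O(\delta^2),\qquad Q(a)=\operatorname{diag}(a)+O(\delta). \tag{S.6}
$$

Put $\tilde u_j=F_1(\hat x_{1j})$, $\tilde v_j=F_2(\hat x_{2j})$ and $\Delta=\max_j(|\tilde u_j-u_j|+|\tilde v_j-v_j|)$. The $\tilde u_j$ and $\tilde v_j$ are uniform order statistics, so $E\Delta^2\lesssim1/T$. For a small constant $\epsilon_0$, the event $\{\Delta>\epsilon_0\delta\}$ has probability $O(1/n)$. The losses are bounded, so this event is negligible for all the rates. From now on we condition on the observations with $i\equiv0$ and assume $\Delta\le\epsilon_0\delta$.

Define $\tilde V,\tilde W$ by (2.7), with $C_k$ evaluated at $(\tilde u_j,\tilde v_j)$ and the centering $u_jv_j$ unchanged. The pairs $(Y_i,Z_i)$ are independent, with $|Y_i|\lesssim\delta^{-1}$ and $|Z_i|\lesssim\delta^{-2}$. Their means are exactly $y(t_i)$ and $z(t_i)$, where
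$$
y(t)=\tilde V(a(t))\lambda(t),\qquad z(t)=\tilde W(a(t))\lambda(t).
$$
Copulas are Lipschitz, so
$$
|\tilde V-V|\lesssim\Delta/\delta,\qquad |\tilde W-W|\lesssim\Delta/\delta^2. \tag{S.7}
$$
For small $\epsilon_0$ and $\delta_0$, the matrix $\tilde V(a)$ is therefore uniformly close to $\operatorname{diag}(a)$, and $y_k\asymp1$. By (C1), the derivatives of $\tilde V$ of order $j\ge1$ are $O(\delta^{j-1})$. Hence $\|\tilde V(a(\cdot))\|_\alpha\lesssim1$.

When $T|I|$ is large, the smoother on $I$ is linear, has coefficients $O(1/(T|I|))$, and reproduces polynomials of degree at most $3q$.

**Analysis of Step 2.** Let $\bar G=EG$. Let $P^*$ be the Taylor polynomial of degree $q-1$ of $x\mapsto a(\tau+hx)$ at zero. Its error on $[0,1]$ is $O(h^\alpha)$, so it takes values in $\mathbb B$. By (S.7), $z=Q(a)y+O(\Delta/\delta^2)$. Thus
$$
|\bar G(P^*)|\lesssim h^\alpha+\Delta/\delta^2.
$$

For a competitor $P$, put $U=P^*-P$, and let $|U|$ be the norm of its coefficient vector. By (S.6), the inner product of that vector with $\bar G(P)-\bar G(P^*)$ is
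$$
\operatorname{ave}\,U^\top\{Q(P^*)-Q(P)\}y=\operatorname{ave}\sum_kU_k^2y_k+O(\delta|U|^2)\gtrsim|U|^2.
$$
So $|P-P^*|\lesssim|\bar G(P)-\bar G(P^*)|$. The minimizing property of $\hat P$ now gives
$$
|\hat a-a(\tau)|\lesssim|\bar G(P^*)|+\sup_P|G(P)-\bar G(P)|.
$$

The part of $G-\bar G$ involving $Z$ does not depend on $P$ and has expected norm $O((Th\delta^4)^{-1/2})$. For the other part, the functions $x^lQ(P(x))$ are bounded and Lipschitz, uniformly in $P$. Summation by parts bounds that part by $O(1/(Th))$ times the largest norm of a partial sum of $Y_i-y(t_i)$ in the window. By Doob's inequality, its expected supremum is $O((Th\delta^2)^{-1/2})$.

Averaging over $\Delta$, we obtain
$$
E|\hat a-a(\tau)|\lesssim h^\alpha+(Th\delta^4)^{-1/2}+(T\delta^4)^{-1/2}\lesssim\eta_{\mathcal H}. \tag{S.8}
$$

**Analysis of Step 2′.** Now the paths lie in $\mathcal S$. Since $\gamma\le(\alpha-\beta)/2$, we have $m\ge\sqrt n/3$. Also $b\asymp\eta^{1/(\alpha-\beta)}$ and $h\asymp\eta^{1/\alpha}$. As $n\to\infty$, therefore, $m,J\to\infty$ and $h\to0$, uniformly in $\delta$.

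**Lemma 3.** *There is a constant $q'$ such that the following hold for all large $m$ and all $j$.*

*(a) For all $w\in\mathbb R^d$, $\ \langle w^\top\lambda\rangle_{j1}^\top\langle w^\top\lambda\rangle_{j2}\gtrsim\operatorname{dist}(w,\mathbb R\mathbf 1)^2$.*

*(b) If $f:I_j\to\mathbb R^d$ satisfies $\omega_{2q}(f_k,I_j)\lesssim b^\alpha$ for all $k$, then $|\langle f^\top\lambda\rangle_{jr}|\lesssim\sup_{I_j}|f|+b^{\alpha-\beta}$ for $r=1,2$.*

*Proof.* The filters annihilate polynomials of degree at most $4q$.

(a) Since $\mathbf 1^\top\lambda=1$, we may take $w$ to be a unit vector orthogonal to $\mathbf 1$. Subtract from $w^\top\lambda$ its best approximation of degree $2q$ on $I_j$, divide by $b^\beta$, and rescale $I_j$ to $[0,1]$. The result belongs to
$$
\mathcal K=\{f\in C[0,1]:\ \|f\|_\infty\le dL,\ \ \ell|I|^\beta\le\omega_{2q}(f,I)\le dL|I|^\beta\text{ for all }I\}.
$$
This set is closed. Each member is within $dLN^{-\beta}$ of a bounded piecewise polynomial of degree $2q$ on $N$ equal cells, for every $N$. So $\mathcal K$ is totally bounded, and hence compact. It contains no polynomial, because a polynomial has $\omega_{2q}(f,I)=O(|I|^{2q+1})$.

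Every member of $\mathcal K$ thus has a nonzero Legendre coefficient of degree above $4q$. By compactness, there is $q'$ such that the vector of coefficients of degrees $4q+1,\dots,q'$ is bounded away from zero on $\mathcal K$. As $m\to\infty$, both $\psi_1$ and $\psi_2$ converge uniformly to the corresponding orthonormal Legendre polynomials. By equicontinuity, both filter outputs converge to that coefficient vector, uniformly on $\mathcal K$. This proves (a).

(b) Let $P_f$ and $P_\lambda$ be coordinatewise best approximations of degree $2q$ on $I_j$. Then $P_\lambda$ is bounded on $I_j$, and
$$
f^\top\lambda=f^\top(\lambda-P_\lambda)+(f-P_f)^\top P_\lambda+P_f^\top P_\lambda.
$$
The first two terms are $O(b^\beta\sup_{I_j}|f|)$ and $O(b^\alpha)$. The filter annihilates the third. ∎

Put $\tilde\nu(t)=\tilde V(a(t))^{-\top}\mathbf 1$. Then $\tilde\nu_k\asymp1$ and $\tilde\nu^\top y=1$. Define $\rho=(\rho_0,\rho^\circ)$ by (2.9) with $\tilde\nu$ in place of $\nu$. We obtain the exact relation
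$$
y_d(t)=\rho_0(t)+\rho^\circ(t)^\top y^\circ(t),\qquad \|\rho\|_\alpha\lesssim1. \tag{S.9}
$$

Let $P^*\in\mathcal U$ be the Taylor polynomial of $x\mapsto\rho^\circ(s_1+hx)$ at zero. Define
$$
\hat\Gamma(U,U')=\frac1J\sum_j\langle U^\top Y^\circ\rangle_{j1}^\top\langle U'^\top Y^\circ\rangle_{j2},\qquad
\hat\chi(U)=\frac1J\sum_j\langle U^\top Y^\circ\rangle_{j1}^\top\langle Y_d-P^{*\top}Y^\circ\rangle_{j2}.
$$
Equation (2.8) says that $\hat\Gamma(U,\hat P-P^*)=\hat\chi(U)$ for all $U$. The two residue classes are independent, so the means $\Gamma$ and $\chi$ are obtained by replacing $Y$ with $y$. In what follows, $|U|=1$.

*The form $\Gamma$ is positive.* Write $U^\top y^\circ=f^\top\lambda$, where
$$
f(t)=\tilde V(a(t))^\top\binom{U((t-s_1)/h)}{0}.
$$
The function $f$ satisfies the hypothesis of Lemma 3(b) and has Lipschitz constant $O(1/h)$. Applying that lemma to $f$ and to $f-f(s_j)$ gives
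$$
|\langle U^\top y^\circ\rangle_{jr}|\lesssim1,\qquad
\langle U^\top y^\circ\rangle_{jr}=\langle f(s_j)^\top\lambda\rangle_{jr}+O(J^{-1}+\eta).
$$
Put $U_{(j)}=U((j-1)/J)$. Since $\mathbf 1=\tilde V^\top\tilde\nu$, and $\tilde\nu$ is bounded with $\tilde\nu_d\asymp1$,
$$
\operatorname{dist}(f(s_j),\mathbb R\mathbf 1)\gtrsim\operatorname{dist}\big((U_{(j)},0),\,\mathbb R\tilde\nu(s_j)\big)\gtrsim|U_{(j)}|.
$$
For large $J$ we have $J^{-1}\sum_j|U_{(j)}|^2\gtrsim1$. Lemma 3(a) therefore gives $\Gamma(U,U)\gtrsim1$ for large $n$.

*The bias is $O(\eta)$.* By (S.9),
$$
y_d-P^{*\top}y^\circ=\rho_0+f^\top\lambda,\qquad f=\tilde V(a)^\top\binom{\rho^\circ-P^*}{0}.
$$
Here $\sup|f|\lesssim h^\alpha$ on the window. Both factors of $f$ are bounded and lie within $O(b^\alpha)$ of polynomials of degree less than $q$ on $I_j$, so Lemma 3(b) applies. Also $|\langle\rho_0\rangle_{j2}|\lesssim b^{\alpha-\beta}$. Hence
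$$
|\chi(U)|\lesssim h^\alpha+b^{\alpha-\beta}\lesssim\eta.
$$

*The variance is $O(\eta^2)$.* Put $S=nb^{2\beta+1}$. Each filter output in $\hat\Gamma$ and $\hat\chi$ has bounded mean and variance $O(1/(m\delta^2b^{2\beta}))=O(1/S)$. The two factors in each product are independent, and so are the blocks. The entries of $\hat\Gamma$ and $\hat\chi$ thus have variance $O(1/(JS)+1/(JS^2))$. By (2.5),
$$
JS\asymp n\eta^{1/\gamma_1}\eta^{-2}\ge\eta^{-2},\qquad JS^2\asymp(n\eta^{1/\gamma_2})^2\eta^{-2}\ge\eta^{-2}.
$$

The space $\mathcal U$ has fixed dimension. By Chebyshev's inequality, outside an event of probability $O(\eta^2)$ we have $\hat\Gamma(U,U)\gtrsim|U|^2$ for all $U$. Then (2.8) is nonsingular and $|\hat P-P^*|\lesssim|\hat\chi|$, where $E|\hat\chi|\lesssim\eta$.

*The intercept.* Note that $nh\ge JS\gtrsim\eta^{-2}$. By (S.9), the smoother of $Y_d-P^{*\top}Y^\circ$ estimates $\rho_0(\tau)$ with bias $O(h^\alpha)$ and variance $O(1/(nh))$. Its expected error is therefore $O(\eta)$.

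The linear map sending $U$ to the smoother of $U^\top Y^\circ$ has bounded mean and variance $O(\eta^2)$. Its norm is thus bounded outside another event of probability $O(\eta^2)$. Off that event, replacing $P^*$ by $\hat P$ changes the smoother by $O(|\hat P-P^*|)$. So $|\hat\rho-\rho(\tau)|$ has expectation $O(\eta)$ on the complement of the two exceptional events.

*Inversion.* By (S.6), $\Phi$ is within $O(\delta^2)$, in $C^1(\mathbb B)$, of the bi-Lipschitz map
$$
a\mapsto(a_d,\,-a_d/a_1,\dots,-a_d/a_{d-1}).
$$
Since $\mathbb B$ is convex, $\Phi$ is also bi-Lipschitz for small $\delta_0$. By (S.7), $\rho(\tau)=\Phi(a(\tau))+O(\Delta/\delta)$. Hence $|\hat a-a(\tau)|\lesssim|\hat\rho-\rho(\tau)|+\Delta/\delta$. The loss is bounded on the exceptional events, and $E\Delta/\delta\lesssim n^{-1/2}\le\eta$. We conclude that
$$
E|\hat a-a(\tau)|\lesssim n^{-\gamma}. \tag{S.10}
$$

**Analysis of Step 3.** Let $h=n^{-1/(2\beta+1)}$. On $[\tau,\tau+h]$, the function $y=\tilde V(a)\lambda$ is within $O(h^\beta)$ of a polynomial of degree at most $3q$. Therefore
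$$
E|\hat y-y(\tau)|\lesssim h^\beta+(nh)^{-1/2}\lesssim\eta_0.
$$
Projection onto the simplex does not increase the error. By (S.6) and (S.7),
$$
|\hat\lambda-\lambda(\tau)|\lesssim|\hat y-y(\tau)|+|\hat a-a(\tau)|+\Delta/\delta.
$$
With (S.8) and (S.10), this proves the upper bounds in Theorems 1 and 2. ∎

### S4. Proof of Corollary 1

Part (a) follows from the theorems and $\mathcal H_0\subset\mathcal H$.

In (b) we have $\eta_{\mathcal H}=1$ and $n\ge1$. So $\mathcal R_\lambda(\mathcal S)$ has exponent $\min\{\beta/(2\beta+1),\gamma_1,\gamma_2\}$ in $1/n$. By (2.5),
$$
\frac\beta{2\beta+1}\le\gamma_1\iff2\alpha\beta^2\le(\alpha-\beta)^2\iff\beta\le\beta_1,
$$
$$
\gamma_1\le\gamma_2\iff\frac1{\alpha-\beta}\le2+\frac1\alpha\iff\beta\le\beta_2.
$$
Finally, $\beta_1<\beta_2$ for $\alpha\ge1$. ∎
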